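\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,times}

\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\vskip\belowdisplayskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\desc}[1]{\lfloor #1\rfloor}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bN}{\mathbf{N}}

\title{Estimating latent tree models in the Kesten-Stigum regime:
A short proof by averaging with two gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel, Roch and Sly proved that Gaussian and reversible discrete
models on balanced trees with $n$ leaves can be estimated from
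$O(\log^2 n)$ samples throughout the Kesten-Stigum regime, with no
discretization of the edge weights. We give a short proof that covers
both models at once. It uses a hidden state estimator which adds the
estimates at two siblings and multiplies the sum by one of two fixed
numbers. The analysis needs only second moments. It yields the slightly
better bound $O(\log^2 n/\log\log n)$, and a brief additional argument
gives $O(\log n)$ for Gaussian models.
\end{abstract}

\section{Introduction}

\paragraph{Background}
In a latent tree model, a Markov process runs along the edges of an
unknown tree and is observed at the $n$ leaves. The standard example
is sequence evolution in phylogenetics~\cite{SS03}. Each edge $e$ has a
weight $\tau_e$, and correlations decay by a factor $e^{-\tau_e}$
across it. Following~\cite{MRS13}, we distinguish two tasks.
\begin{itemize}
\item {\em Tree Model Estimation (TME).} Recover the tree and its
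weights from $k$ independent samples of the leaves.
\item {\em Hidden State Inference (HSI).} Predict the state of an
internal vertex from the leaves below it.
\end{itemize}

\paragraph{Steel's Conjecture}
On a binary tree, linear estimators solve HSI at any depth when the
weights are bounded by some $g<\ln\sqrt2$ \cite{KS66,EKPS00,MP03}. This
is the Kesten-Stigum (KS) regime. Steel conjectured that in this regime
$O(\log n)$ samples suffice for TME under the symmetric two-state
model. Mossel~\cite{Mos04} proved this for balanced trees.
Daskalakis, Mossel and Roch~\cite{DMR11} treated general trees and
Roch~\cite{Roc11} general reversible models, both with discretized
weights. Discretization lets one learn the weights exactly. This
matters because the usual linear estimator has coefficients that are
products along paths, in which small errors accumulate.

Mossel, Roch and Sly~\cite{MRS13} removed the discretization on
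balanced trees, with $O(\log^2 n)$ samples. At each vertex they estimate
two edge weights and two accumulated biases, and then solve a variance
minimization problem to correct the bias. For discrete models they
repeat the analysis, following one coefficient for each eigenvector of
the rate matrix and proving a recursive exponential moment bound.

\paragraph{Our contributions}
We reprove both main theorems of~\cite{MRS13} (Theorems 1 and 3 of the
arXiv version), of which we know no other proof. The main observation
is that the bias need not be measured or corrected. It is enough to
keep the signal bounded below and the variance bounded above, and one
comparison per vertex achieves this. Edge weights play no part in the
recursion and are read off at the end. No exponential moment bound for
the estimator is needed, nor any test for short distances. The discrete
model is handled by the same algorithm and analysis as the Gaussian
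one, after a transformation of the data. The only concentration results
used for the main theorems are the inequalities of Chebyshev and
Hoeffding.

\paragraph{Further related work}
Under a molecular clock, unweighted averaging works without
discretization~\cite{Roc11}. Later results on maximum
likelihood~\cite{RS17} and on insertions and deletions~\cite{GZ19}
assume discretized weights. The sensitivity of likelihood-based HSI to
its parameters, deep inside the KS regime, is studied in~\cite{CLRS25}.

\subsection{Definitions}

We write $\log$ for the logarithm in base $2$.

\begin{definition}[Balanced tree]
A {\em balanced tree} is a rooted complete binary tree $(V,E)$ with
leaves labeled by $[n]$, where $n=2^h$ and $h\ge2$, and with edge
weights $\tau_e>0$. The total weight of the path from $u$ to $v$ is
$\tau(u,v)$. Levels are numbered from $0$ at the leaves to $h$ at the
root. The set of leaves below $v$ is $\desc v$, with $\desc a=\{a\}$
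for a leaf $a$.
\end{definition}

\begin{definition}[Gaussian Markov Random Field on a Tree (GMRFT)]
This is the centered Gaussian vector $(X_v)_{v\in V}$ with
$\E[X_uX_v]=e^{-\tau(u,v)}$. Equivalently, the root state is standard
normal and a child $y$ of $x$ has state
$\rho X_x+\sqrt{1-\rho^2}\,G_y$, where $\rho=e^{-\tau(x,y)}$ and the
$G_y$ are independent standard normals.
\end{definition}

\begin{definition}[General Time-Reversible (GTR) Model]
Let $Q$ be a rate matrix on $[q]$, $q\ge2$, with positive off-diagonal
entries. Assume that it is reversible with respect to the distribution
$\pi$ and scaled to have eigenvalues
$0=\lambda_1>\lambda_2=-1\ge\lambda_3\ge\dots\ge\lambda_q$.
In the GTR model $(Z_v)_{v\in V}$, the root state has law $\pi$ and each
edge $e$ independently applies the transition matrix $e^{\tau_eQ}$.
\end{definition}

A {\em sample} is an independent copy of the leaf states. In both
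models its law depends on the two edges at the root only through the
sum of their weights. For the purpose of estimation they therefore count
as a single edge. An algorithm {\em $\eps$-recovers} the model if it
returns the leaf-labeled tree, and every edge weight to within $\eps$.

\subsection{Results}

Throughout, we fix $0<f<g<\ln\sqrt2$ and $\eps>0$, and consider balanced
trees with $f<\tau_e<g$ for all $e\in E$. The algorithms are given
$f,g,\eps$.

\begin{theorem}[Main Result: GMRFT Models]\label{thm:gauss}
There are a polynomial-time algorithm and a constant
$\kappa=\kappa(f,g,\eps)$ such that, from
$k\ge\kappa\log^2n/\log\log n$ samples of a GMRFT, the algorithm
$\eps$-recovers the model with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}[Main Result: GTR Models]\label{thm:gtr}
For each $q\ge2$ there is a polynomial-time algorithm, which is not
given $Q$, with the following property. For every $Q$ there is
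$\kappa=\kappa(Q,f,g,\eps)$ such that, from
$k\ge\kappa\log^2n/\log\log n$ samples of a GTR model with rate matrix
$Q$, the algorithm $\eps$-recovers the model with probability at least
$1-2/n$.
\end{theorem}

\begin{remark}
In particular, with $k=\log^2n$ samples the failure probability tends to
$0$ for every $Q$. So the constant in front of $\log^2n$ does not depend
on $Q$, as stated in~\cite[Theorem 3]{MRS13}. The convergence cannot be
uniform in $Q$, for any algorithm: if $q=2$ and $\pi_1\le1/(kn^2)$, then
with probability at least $1-1/n$ every observed state equals $2$,
whatever the tree.
\end{remark}

The authors of~\cite{MRS13} ask whether $O(\log n)$ samples suffice.
Our estimator gives the answer for Gaussian models. This supplement is
not used in the proofs of the main theorems.

\begin{theorem}[Logarithmic Bound: GMRFT Models]\label{thm:log}
Theorem~\ref{thm:gauss} holds with $k\ge\kappa\log n$.
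\end{theorem}

\subsection{Proof Overview}

\paragraph{Boosted algorithm}
As in~\cite{Mos04}, we build the tree one level at a time, alternating
between HSI and the identification of siblings. As in~\cite{MRS13}, the
estimator is linear and recursive, its coefficients are chosen from the
data, and the samples are divided into blocks. Siblings and weights are
found by the four-point method~\cite{Bun71}, in which the unknown scales
of the estimators cancel~\cite{DMR11,MRS13}. We apply it to products of
covariances, as in~\cite{ACH11}, so that distant pairs need no separate
treatment.

\paragraph{Two gains}
At a vertex $x$ with children $y,z$ we set $S_x=\omega_x(S_y+S_z)$, where
the {\em gain} $\omega_x$ is $1/2$ or $e^g/2$. The small gain cannot
increase the variance, and it leaves enough signal if the covariance of
$S_y$ and $S_z$ is large. The large gain cannot decrease the signal, and
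in the KS regime it keeps the variance bounded if that covariance is
small. So one of the two is always safe, and a rough estimate of the
covariance tells us which.

\paragraph{Sampling}
Covariances are estimated by the classical median of
means~\cite{NY83,JVV86}. (A median-type step over subtrees appears
in~\cite{Roc09}.) Since a gain is a single bit, a union bound over the
gains allows one block to serve $\log\log n$ levels. This counting
argument is familiar from adaptive data analysis~\cite{DFH15}.

\paragraph{Unknown rate matrix}
As in~\cite{MRS13}, we estimate a second eigenvector of $Q$ from a close
pair of leaves, and we rely on the positivity of the coefficients to
control the error. Here this takes one step: all leaf covariances are
correct up to a small {\em relative} error, and nonnegative combinations
preserve relative errors.

\section{Gaussian Model}\label{sec:gauss}

Set
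\[
c=\frac{3}{2e^{-2g}-1},\qquad
\delta=\frac{\min\{f,\eps\}}{50c},\qquad
\eta=\frac{\delta}{3c}.
\]
The KS condition gives $3<c<\infty$, and so $\eta<\delta<1/16$.
Until the end of Section~\ref{sec:proof}, the samples may be copies of
any real random vector $(Y_a)_{a\in[n]}$ with the following two
properties, for some $M\ge1$.
\begin{itemize}
\item[(A)] For all leaves $a,b$, equal or not,
$\bigl|\E[Y_aY_b]-e^{-\tau(a,b)}\bigr|\le\eta\,e^{-\tau(a,b)}$.
\item[(B)] If $u\ne v$ are on the same level and $S,S'$ are linear
combinations of $(Y_a)_{a\in\desc u}$ and $(Y_a)_{a\in\desc v}$
respectively, then $\E[(SS')^2]\le M\,\E[S^2]\,\E[S'^2]$.
\end{itemize}
For a GMRFT take $Y_a=X_a$. Then (A) holds with no error. Property (B)
holds with $M=3$, by Cauchy-Schwarz and $\E[S^4]=3\E[S^2]^2$.

\subsection{Recursive Linear Estimator}

\paragraph{Setup}
An {\em estimator at $v$} and its {\em signal} are sums
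\[
S_v=\sum_{a\in\desc v}\psi_v(a)Y_a,\qquad
\B(v)=\sum_{a\in\desc v}\psi_v(a)e^{-\tau(v,a)},\qquad \psi_v(a)\ge0.
\]
Expectations are always taken over a fresh sample, with the coefficients
held fixed. For distinct $u,v$ on the same level, put
\begin{equation}\label{eq:C}
C(u,v)=\B(u)\B(v)e^{-\tau(u,v)}.
\end{equation}
A {\em block} consists of $h$ groups of $K$ samples. Given a block, we
average $S_uS_v$ over each group and let $\hC(u,v)$ be a median of the
$h$ averages. We call $\hC(u,v)$ {\em accurate} if it is within $\delta$
of both $\E[S_uS_v]$ and $C(u,v)$.

\paragraph{Procedure}
At a leaf $a$ let $S_a=Y_a$. At a vertex $x$ with children $y,z$ let
\begin{equation}\label{eq:rec}
S_x=\omega_x(S_y+S_z),\qquad
\omega_x=
\begin{cases}
1/2 & \text{if } \hC(y,z)\ge2,\\
e^g/2 & \text{if } \hC(y,z)<2.
\end{cases}
\end{equation}

\paragraph{Signal and Variance}
We will maintain the bounds
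\begin{equation}\label{eq:inv}
\B(v)\ge1,\qquad \E[S_v^2]\le c.
\end{equation}
They hold at the leaves, where $\B(a)=1$ and $\E[Y_a^2]\le1+\eta$.

\begin{proposition}[Concentration]\label{prop:conc}
Let $S_u,S_v$ be fixed estimators at distinct vertices of one level, with
second moments at most $c$. Then $C(u,v)\le2c$. If $K\ge2^{12}M/\eta^2$,
then $\hC(u,v)$ is accurate with probability at least $1-n^{-5}$.
\end{proposition}
\begin{proof}
Every path from $\desc u$ to $\desc v$ passes through $u$ and $v$, so
$C(u,v)=\sum_{a,b}\psi_u(a)\psi_v(b)e^{-\tau(a,b)}$. The coefficients are
nonnegative, so (A) gives
\[
|\E[S_uS_v]-C(u,v)|\le\eta\,C(u,v).
\]
Since $\E[S_uS_v]\le c$, it follows that $C(u,v)\le2c$ and that this
difference is at most $2c\eta$.

By (B) and Chebyshev's inequality, a group average misses $\E[S_uS_v]$
by more than $c\eta$ with probability at most $M/(K\eta^2)\le2^{-12}$.
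The median can miss by more than $c\eta$ only if at least half of the
groups do. This has probability at most $2^h(2^{-12})^{h/2}=n^{-5}$.
Finally, $2c\eta+c\eta=\delta$.
\end{proof}

\begin{proposition}[Recursive Linear Estimator: Signal and Variance]
\label{prop:step}
If the children $y,z$ of $x$ satisfy \eqref{eq:inv} and $\hC(y,z)$ is
accurate, then $x$ satisfies \eqref{eq:inv}.
\end{proposition}
\begin{proof}
Let $b_y=\B(y)e^{-\tau(x,y)}$ and $b_z=\B(z)e^{-\tau(x,z)}$. Then
$\B(x)=\omega_x(b_y+b_z)$ and $C(y,z)=b_yb_z$.

If $\hC(y,z)\ge2$, then $b_yb_z\ge1$. Hence
\[
\B(x)=\frac{b_y+b_z}{2}\ge\sqrt{b_yb_z}\ge1,\qquad
\E[S_x^2]\le\frac{\E[S_y^2]+\E[S_z^2]}{2}\le c.
\]
If $\hC(y,z)<2$, then $\E[S_yS_z]\le3$. Since $b_y,b_z\ge e^{-g}$,
\[
\B(x)=\frac{e^g}{2}(b_y+b_z)\ge1,\qquad
\E[S_x^2]\le\frac{e^{2g}}{4}(2c+6)=c,
\]
where the last equality is the definition of $c$.
\end{proof}

\subsection{Finding the Siblings}

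Call a level {\em good} if all distinct $u,v$ on it satisfy
\[
\B(u)\ge1,\qquad C(u,v)\le2c,\qquad |\hC(u,v)-C(u,v)|\le\delta.
\]
For four distinct vertices on one level, let
\[
\F(u,v;u',v')=C(u,u')C(v,v')-C(u,v)C(u',v'),
\]
and let $\widehat\F$ be the same expression in $\hC$.

\begin{proposition}[Four-Point Test]\label{prop:test}
Distinct vertices $u,v$ on a good level are siblings if and only if
$\widehat\F(u,v;u',v')\le f/4$ for all choices of two further vertices
$u',v'$ on that level.
\end{proposition}
\begin{proof}
On a good level, $|\widehat\F-\F|\le2(4c\delta+\delta^2)\le10c\delta\le f/5$.
By \eqref{eq:C},
\[
\F=\B(u)\B(v)\B(u')\B(v')
\left(e^{-\tau(u,u')-\tau(v,v')}-e^{-\tau(u,v)-\tau(u',v')}\right).
\]
If $u,v$ have the same parent $x$, then $\F\le0$ for all $u',v'$, because
\[
\tau(u,u')+\tau(v,v')=\tau(u,v)+\tau(x,u')+\tau(x,v')
\ge\tau(u,v)+\tau(u',v').
\]
If they have different parents $x,x'$, let $u',v'$ be their respective
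siblings. Then $\tau(u,u')+\tau(v,v')\le4g$, and
$\tau(u,v)+\tau(u',v')$ exceeds this sum by $2\tau(x,x')\ge4f$. So
$\F\ge e^{-4g}(1-e^{-4f})\ge f/2$, since $e^{-4g}>1/4$ and
$1-e^{-t}\ge t/2$ on $[0,\ln4]$. Hence $\widehat\F>f/4$.
\end{proof}

\subsection{Reading Off the Edge Weights}

Suppose that the whole tree is known. Let $e$ join $x$ to its parent $p$,
and let $x'$ be the sibling of $x$. We choose $u,v,u',v'$ on a common
level.
\begin{itemize}
\item Let $u,v$ be the children of $x$. If $x$ is a leaf, let $u=v=x$ and
set $\hC(x,x)=C(x,x)=1$, in agreement with \eqref{eq:C}.
\item Take $u'$ in the subtree rooted at $x'$, and $v'$ in the subtree
rooted at the sibling of $p$. If $p$ is the root, let $u',v'$ instead be
the children of $x'$, and read $\tau_e$ as $\tau(x,x')$.
\end{itemize}
Define
\begin{equation}\label{eq:weight}
\hat\tau_e=\frac12\ln\frac{\hC(u,v)\,\hC(u',v')}{\hC(u,u')\,\hC(v,v')}.
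\end{equation}

\begin{proposition}[Edge Weights]\label{prop:weights}
If the level of $u$ is good, then $|\hat\tau_e-\tau_e|\le\eps$.
\end{proposition}
\begin{proof}
With $C$ in place of $\hC$, the signals cancel and \eqref{eq:weight}
becomes
\[
\tfrac12\left[\tau(u,u')+\tau(v,v')-\tau(u,v)-\tau(u',v')\right]=\tau_e.
\]
The four vertices are within six edges of each other. So each $C$ is at
least $e^{-6g}>1/8$, and each $\hC$ is at least $1/16$. Each of the four
logarithms is therefore off by at most $16\delta$, and
$|\hat\tau_e-\tau_e|\le32\delta\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proof}

\begin{center}
\framebox{\begin{minipage}{0.92\textwidth}\small
\textbf{Algorithm}

Let $\ell=\lceil\log h\rceil$. Divide the samples into
$\lceil h/\ell\rceil$ blocks, with the group size $K$ as large as
possible. Assign the first block to levels $0,\dots,\ell-1$, the second
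to the next $\ell$ levels, and so on.
\begin{itemize}
\item For $j=0,\dots,h-1$:
\begin{enumerate}
\item Compute $\hC$ for all pairs on level $j$, from the assigned block.
\item Pair up the level by the test of Proposition~\ref{prop:test}.
(Stop if this does not give a perfect matching.)
\item Give each pair a parent, with estimator \eqref{eq:rec}.
\end{enumerate}
\item Return the tree and the weights \eqref{eq:weight}.
\end{itemize}
\end{minipage}}
\end{center}

The algorithm runs in polynomial time and does not use $M$.
Theorem~\ref{thm:gauss} is the case $Y=X$, $M=3$ of the next statement.

\begin{proposition}[Correctness]\label{prop:main}
Assume (A), (B) and $k\ge2^{14}M\eta^{-2}h^2/\log h$. With probability at
least $1-1/n$, the algorithm $\eps$-recovers the model and
\eqref{eq:inv} holds at every vertex.
\end{proposition}
\begin{proof}
There are at most $2h/\log h$ blocks, so $K\ge2^{12}M/\eta^2$. Consider a
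block whose first level is $j$, and condition on the earlier blocks.
Suppose that they have produced the true tree up to level $j$, with
estimators satisfying \eqref{eq:inv}. This holds for $j=0$.

Let $v$ be a vertex of the true tree on a level $j+i$ assigned to this
block. A {\em candidate} at $v$ is an estimator obtained from those on
level $j$ by the recursion $S_x=\omega_x(S_y+S_z)$, with any choice of
gains in $\{1/2,e^g/2\}$. Since $i<\ell$, there are $2^i-1<h$ gains to
choose, and so at most $n$ candidates. The set of candidates does not
depend on the current block. Apply Proposition~\ref{prop:conc} to all
pairs of candidates that are at distinct vertices of one level and have
second moments at most $c$. Their estimates $\hC$ are all accurate, except
with probability at most $n^2\cdot n^{-5}$ for each pair of vertices.

On this event, we go up through the levels of the block. If the
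algorithm's estimators on a level are candidates satisfying
\eqref{eq:inv}, then their estimates $\hC$ are accurate and the level is
good. By Proposition~\ref{prop:test} it is paired correctly. The
estimators on the next level then satisfy \eqref{eq:inv} by
Proposition~\ref{prop:step}, and they are candidates if that level belongs
to the same block. Thus our supposition holds for the next block.

Over all levels there are fewer than $n^2$ pairs of vertices, so the total
failure probability is at most $1/n$. If no failure occurs, levels
$0,\dots,h-1$ are good and Proposition~\ref{prop:weights} applies to every
edge.
\end{proof}

\subsection{A supplement: Proof of Theorem~\ref{thm:log}}

For a GMRFT, rotation invariance allows all levels to share the same
samples. We use the following standard bound~\cite[Lemma 2.2]{Bal97}: if
$U$ is uniform on the unit sphere of $\mathbb R^d$ and $0<\xi<1$, then
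$\mathbb P[|U_1|>\xi]\le2e^{-d\xi^2/2}$.

\medskip
\begin{proof}
Fix $g'\in(g,\ln\sqrt2)$, and use $g'$ in place of $g$ in \eqref{eq:rec}
and in the constants $c,\delta$. Let $\bX_v,\bS_v\in\mathbb R^k$ list the
values of $X_v,S_v$ over all samples. Write
$\langle s,t\rangle=\frac1k\sum_is_it_i$, with norm $\|\cdot\|$. Run the
algorithm with $\hC(u,v)=\langle\bS_u,\bS_v\rangle$ on every level.

For the analysis, define $\bS_v$ by \eqref{eq:rec} along the true tree.
Redefine $\B(v)$ by the decomposition
\[
\bS_v=\B(v)\bX_v+\bN_v,\qquad \bN_v\perp\bX_v,
\]
and define $C$ by \eqref{eq:C}. We still have $\B=1$ at the leaves.
Propositions~\ref{prop:test} and~\ref{prop:weights} use nothing else about
$\B$, so it suffices to show that levels $0,\dots,h-1$ are good.

Condition on all $\bX_w$ with $w$ not strictly below $v$. The joint law of
the vectors below $v$ is then invariant under orthogonal maps that fix
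$\bX_v$. These maps preserve inner products, and hence gains. So, given
its norm, $\bN_v$ is uniform on a sphere in $\bX_v^\perp$. Fix a small
$\xi>0$. If $k\ge\kappa\log n$ with $\kappa=\kappa(\xi)$ large, then with
probability at least $1-1/n$,
\[
|\langle\bN_v,t\rangle|\le\xi\|\bS_v\|\,\|t\|,\qquad
|\langle\bX_v,\bX_w\rangle-e^{-\tau(v,w)}|\le\xi
\]
for all $v,w\in V$. Here $t$ ranges over $\bX_u$ and $\bS_u$ for $u\ne v$
on the level of $v$, and $\bX_x$ for the parent $x$ of $v$. Indeed, there
are $O(n^2)$ inequalities and each fails with probability exponentially
small in $k$. For the first kind, $t$ is fixed by the conditioning and the
bound on the sphere applies. For the second, apply the Chernoff bound for
$\chi^2$ variables to $\|\bX_v\pm\bX_w\|^2$.

Work on this event, with implied constants depending only on $c$. The two
variance computations in Proposition~\ref{prop:step} give
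$\|\bS_v\|^2\le c$ for all $v$, by induction. Hence
$\B(v)^2\le c/(1-\xi)\le2c$, and so $C\le2c$. Moreover,
\begin{align*}
\hC(u,v)&=\B(u)\B(v)\langle\bX_u,\bX_v\rangle
+\B(v)\langle\bN_u,\bX_v\rangle+\langle\bS_u,\bN_v\rangle\\
&=C(u,v)+O(\xi),\\
\B(x)&=\langle\bS_x,\bX_x\rangle/\|\bX_x\|^2=\omega_x(b_y+b_z)+O(\xi),
\end{align*}
with $b_y,b_z$ as in Proposition~\ref{prop:step}. Suppose that
$\B(y),\B(z)\ge1$. If the gain is $1/2$, then
$\B(x)\ge\sqrt{C(y,z)}-O(\xi)\ge\sqrt2-O(\xi)$. Otherwise
$\B(x)\ge e^{g'-g}-O(\xi)$. For small enough $\xi=\xi(f,g,\eps)$, induction
gives $\B\ge1$ everywhere, and $|\hC-C|\le\delta$. So all levels are good.
\end{proof}

\section{GTR Model with Unknown Rate Matrix}

It remains to turn GTR samples into real variables satisfying (A) and (B).
Let $\pi_*=\min_i\pi_i$. Let $\nu^1\equiv1,\nu^2,\dots,\nu^q$ be right
eigenvectors of $Q$ for $\lambda_1,\dots,\lambda_q$, orthonormal in
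$L^2(\pi)$. By reversibility,
$\mathbb P[Z_a=i,Z_b=j]=\pi_i(e^{\tau(a,b)Q})_{ij}$. So any function
$\varphi=\sum_l\alpha_l\nu^l$ on $[q]$ satisfies
\begin{equation}\label{eq:spec}
\mathrm{Cov}[\varphi(Z_a),\varphi(Z_b)]
=\sum_{l\ge2}\alpha_l^2e^{\lambda_l\tau(a,b)}.
\end{equation}

\subsection{Estimating a Second Eigenvector}

Let $\hE$ denote the average over $k_0$ samples. Choose a leaf $b\ne1$ and
a function $\varphi:[q]\to\mathbb R$ so as to
\begin{equation}\label{eq:opt}
\text{maximize }\ \hE[\varphi(Z_1)\varphi(Z_b)]
\quad\text{subject to}\quad
\hE[\varphi(Z_1)]=0,\ \ \hE[\varphi(Z_1)^2]=1.
\end{equation}
(Stop if some state is never seen at leaf $1$.) For each $b$, this is a
symmetric eigenvalue problem of dimension $q-1$.

\begin{proposition}[Relative Error]\label{prop:eig}
There is $\kappa_0=\kappa_0(Q,f,g,\eta)$ such that, if
$k_0\ge\kappa_0\log n$, then with probability at least $1-1/n$ the
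maximizer $\varphi=\sum_l\alpha_l\nu^l$ satisfies
\[
\Bigl|\sum_{l\ge2}\alpha_l^2e^{\lambda_lt}-e^{-t}\Bigr|\le\eta\,e^{-t}
\qquad\text{for all }t\ge0.
\]
\end{proposition}
\begin{proof}
Fix a small $\xi\le\pi_*/(2q)$. Implied constants depend only on $Q,f,g$.
By Hoeffding's inequality, the empirical frequencies of the values of
$(Z_1,Z_a)$, for all leaves $a$, are within $\xi$ of their means except
with probability $2q^2ne^{-2k_0\xi^2}$. This is at most $1/n$ for large
$\kappa_0$. Every state then has frequency at least $\pi_*/2$ at leaf $1$.
So every feasible $\varphi$ is bounded by $\sqrt{2/\pi_*}$ in absolute
value, and the three averages in \eqref{eq:opt} are within $O(\xi)$ of the
corresponding expectations. The constraints give
\begin{equation}\label{eq:norm}
\alpha_1=O(\xi),\qquad \sum_{l\ge2}\alpha_l^2=1+O(\xi).
\end{equation}

Let $s\in(2f,2g)$ be the distance from leaf $1$ to a nearest other leaf.
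Centering and rescaling $\nu^2$ to make it feasible changes it by $O(\xi)$.
With that nearest leaf, it achieves the value $e^{-s}+O(\xi)$. So the
maximizer $(b,\varphi)$ satisfies
\[
\sum_{l\ge2}\alpha_l^2e^{\lambda_ls}
\ge\sum_{l\ge2}\alpha_l^2e^{\lambda_l\tau(1,b)}\ge e^{-s}-O(\xi).
\]
Multiplying by $e^s$ and subtracting from \eqref{eq:norm}, we get
\[
\sum_{l:\,\lambda_l<-1}\alpha_l^2\left(1-e^{(1+\lambda_l)s}\right)\le O(\xi).
\]
Each bracket is at least $1-e^{2f(1+\lambda_l)}>0$. Hence
$\sum_{\lambda_l<-1}\alpha_l^2=O(\xi)$. Now for every $t\ge0$,
\[
\sum_{l:\,\lambda_l=-1}\alpha_l^2
\ \le\ e^t\sum_{l\ge2}\alpha_l^2e^{\lambda_lt}
\ \le\ \sum_{l\ge2}\alpha_l^2,
\]
and both outer terms are $1+O(\xi)$. Take $\xi$ small enough.
\end{proof}

Note that the eigenvalue $-1$ may have any multiplicity.

\subsection{Proof of Theorem~\ref{thm:gtr}}

\begin{proof}
Use a third of the samples to compute $\varphi$. Condition on them, and
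assume the conclusion of Proposition~\ref{prop:eig}. Group the other
samples into pairs $(Z,Z')$, and from each pair form
\[
Y_a=\frac{\varphi(Z_a)-\varphi(Z'_a)}{\sqrt2},\qquad a\in[n].
\]
Then $\E[Y_aY_b]$ is the covariance in \eqref{eq:spec}, so (A) holds.

Let $u,v,S,S'$ be as in (B), and let $W=(Z_u,Z'_u)$. Each value of $W$ has
probability at least $\pi_*^2$, so $\E[S^2\,|\,W]\le\pi_*^{-2}\E[S^2]$. By
the Markov property, $S$ and $S'$ are independent given $W$. Therefore
\[
\E[(SS')^2]=\E\bigl[\E[S^2\,|\,W]\,\E[S'^2\,|\,W]\bigr]
\le\pi_*^{-2}\,\E[S^2]\,\E[S'^2].
\]
This is (B) with $M=\pi_*^{-2}$. Apply Proposition~\ref{prop:main} to the
$\lfloor k/3\rfloor$ copies of $Y$. The total failure probability is at
most $2/n$.
\end{proof}

\section{Concluding remarks}

The estimator also solves HSI with unknown parameters. On a new Gaussian
sample, \eqref{eq:inv} says that $S_v$ has correlation at least $c^{-1/2}$
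with $X_v$ at every vertex, including the root. We have not revisited the
separate lower bound of~\cite{MRS13} outside the KS regime. Two questions
from that paper are not settled here.
\begin{itemize}
\item Do $O(\log n)$ samples suffice for all GTR models? The proof of
Theorem~\ref{thm:log} relies on rotation invariance, which discrete samples
lack.
\item Do the results hold on unbalanced trees? Proposition~\ref{prop:step}
does not depend on balance, but our sibling test and our division of the
samples both do.
\end{itemize}

\end{document}
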